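# Integer overhaul plans for rotables with bounded overtime and no additional stock

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the aggregate overhaul planning model of Arts and Flapper (2015), who observed numerically that its linear programming relaxation is nearly exact. We prove a worst-case version of this observation. Suppose that overhaul lead times are one period, as in all of their instances. Then every fractional plan with integer turn-around stocks can be replaced by an integer plan that meets all deadlines with the same stocks and needs less than two overhauls' worth of additional labor in each period. Material and replacement costs rise by at most the cost of one overhaul and one replacement per period. These per-period bounds do not depend on the number of rotable types, the fleet sizes or the horizon. With equal labor requirements and integer capacities, one additional overhaul per period suffices, and this is best possible. The labor bound extends to lead times of up to half the maximum inter-overhaul time, provided that the fractional plan keeps three spares of each such type outside the workshop. The cost bound extends too if the replacement costs of these types do not increase over time. The proof is topological. We also give polynomial-time algorithms with weaker, polylogarithmic guarantees.

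**Keywords** Maintenance · Aggregate planning · Integrality gap · Rounding · Necklace splitting

## 1 Introduction

Operators of trains and aircraft keep their fleets available by exchanging modules instead of maintaining them in place. A module that is due is replaced by one from a *turn-around stock*, overhauled in a workshop, and returned to that stock. Such modules are called *rotables*. Each type of rotable has a *maximum inter-overhaul time* (MIOT), so every replacement creates the deadline for a later one. All types compete for the same workforce.

Arts and Flapper (2015) formulate the resulting life cycle planning problem as a mixed integer program (MIP) and prove that it is strongly $\mathcal{NP}$-hard. In their experiments, the linear programming (LP) relaxation is within 1.4 % of the cost of the MIP solution, and they propose using it for workforce and stock decisions. This raises a basic question. If a company hires and buys what the relaxation prescribes, can it carry out its maintenance program with whole rotables?

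There is reason for doubt. Rounding a replacement into an earlier period moves the deadlines that follow from it, and a limited stock ties overhauls to replacements. The rounding decisions of one type are therefore linked over its whole life. When types are rounded separately, their errors can all fall in the same period. Additional spares absorb these errors, but spares are expensive, and the model fixes the stock of every type that is already in the field.

In this paper, we show that with one-period lead times the errors need not accumulate. The overtime needed in any period is less than the labor of two overhauls, however many types share the workshop. The same holds for lead times of up to half the MIOT when a few spares stay outside the workshop.

The proof uses additional maintenance as a control. Inserting a fraction of an overhaul reverses the direction in which all later overhauls of that type are rounded. A necklace splitting argument shows that a single insertion per period, among all types together, balances the rounding errors of all periods at once.

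This paper is organized as follows. Section 2 reviews related work. Section 3 gives the model and the main results. We prove the constant bound in Sect. 4 and examine its tightness in Sect. 5. Section 6 concludes, and the appendices contain the algorithms.

## 2 Literature review and contribution

We discuss maintenance scheduling in Sect. 2.1 and rounding methods in Sect. 2.2. Section 2.3 lists our contributions.

### 2.1 Overhaul planning and recurrent scheduling

Joo (2009) and Erkoc and Ertogral (2016) schedule rotable overhauls against given deadlines with limited stock and capacity. In the model of Arts and Flapper (2015), the deadlines are generated by the plan itself.

Deadlines of this kind also define pinwheel and windows scheduling, in which task $i$ must be performed at least once in every $q_i$ periods. Bar-Noy and Ladner (2003) show that $h+O(\log h)$ servers suffice, where $h$ is the fractional workload. For a single server, Kawamura (2026) proves that a workload of at most $5/6$ is always feasible, and Kleinberg and Mishra (2026) prove that deciding feasibility is $\mathcal{NP}$-hard. These models have constant capacity, unit tasks, infinite lifetimes and no stock.

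### 2.2 Rounding of aggregate plans

The classical justification of aggregate LP planning is that a basic solution has no more fractional items than there are coupling constraints (Manne 1958). Related Shapley–Folkman bounds are given by Aubin and Ekeland (1976), Vujanic et al. (2016), and Dubois-Taine and d'Aspremont (2024). Here there is one coupling constraint per period, so these bounds grow with the horizon.

Each type can also be rounded at its own random threshold (cf. Bertsimas et al. 1999). For $k$ types and $|T|$ periods, this gives overtime of order $\sqrt{k\log |T|}$ overhauls. Assignment rounding (Tijdeman 1980; Lenstra et al. 1990; Shmoys and Tardos 1993) needs overtime of at most one overhaul. However, it can lose a whole overhaul in a time window, which must then be covered by an additional spare.

Our proof combines the theorem of Hobby and Rice (1965) with the digit-by-digit rounding of Lovász et al. (1986). The closest earlier result is the fair splitting theorem for colored paths of Alishahi and Meunier (2017); Lemma 2 is a weighted version of it. Our algorithms alternate between passing to a basic solution and cutting the fractional pieces, an idea used by Alon and Graur (2020). They bound the total number of cuts, whereas we need a bound for each period.

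### 2.3 Contribution

(a) For one-period lead times, we bound the overtime and the additional cost per period by a constant number of overhauls, without adding stock. We know of no earlier guarantee of this kind that is independent of both the number of types and the horizon.

(b) We extend this result to longer lead times, under a condition that can be read from the LP solution.

(c) We show that overtime cannot be avoided, that the total additional cost must grow linearly with the horizon, and that long lead times require some condition.

(d) We give polynomial-time algorithms. If all types meet the condition in (b), the overtime is logarithmic in the number of MIOTs per life cycle and independent of the number of types.

## 3 Model

We use the model of Arts and Flapper (2015), written in cumulative variables. The set of periods is $T=\{1,\dots,|T|\}$. The set of types is $I$, with $k=|I|$. Each type is active during an interval of periods, and $I_t$ is the set of types active in period $t$.

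### 3.1 Supply chain dynamics and overhaul deadlines

Consider one type. We drop the index $i$ and number its active periods $1,\dots,m$. Its MIOT $q$ and lead time $L$ are positive integers. In period $t$ there are $x_t$ replacements and $n_t$ overhaul releases.

Initially, $B$ rotables are ready for use and $H$ await overhaul. The earlier releases $n_{1-L},\dots,n_0$ are given. All these numbers are nonnegative integers, and their sum is the turn-around stock $S$. Define

$$X_0=0,\qquad X_t-X_{t-1}=x_t,\qquad N_0=-H,\qquad N_t-N_{t-1}=n_t .$$

Thus $N_{-L},\dots,N_0$ are integer constants.

For $t\le q$, the integer $G_t$ is the number of replacements due by period $t$, net of those made ahead of time. We write $P=G_q$. A *schedule* is a pair $(X,N)$ that satisfies, for $t=1,\dots,m$,

$$X_{t-1}\le X_t,\qquad N_{t-1}\le N_t, \tag{1}$$

$$X_t\ge G_t\ \ \text{if } t\le q,\qquad X_t\ge X_{t-q}+P\ \ \text{if } t>q, \tag{2}$$

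$$N_t\le X_t, \tag{3}$$

$$X_t\le N_{t-L}+S. \tag{4}$$

Constraint (2) is (9)–(10) of Arts and Flapper (2015). Constraints (3) and (4) are their availability constraints (7)–(8), after substitution of their balance equations.

Together, (3) and (4) bound the work in process:

$$N_t-N_{t-L}\le S. \tag{5}$$

We say that a schedule has a *reserve* if

$$q\ge 2L\qquad\text{and}\qquad N_t-N_{t-L}\le S-3\quad\text{for } t=1,\dots,m. \tag{6}$$

The three spares outside the workshop may be ready for use or awaiting overhaul. Both (3) and (4) may be binding in some periods, so a schedule with a reserve may still need its entire stock.

### 3.2 Workforce and cost factors

A *plan* consists of a schedule for each type. It is *integer* if all its entries are integers. An overhaul of type $i$ requires $r_i>0$ labor hours in its release period. The material costs $c^m_{i,t}$ and replacement costs $c^r_{i,t}$ are nonnegative. The *workload* and *operating cost* of a plan are

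$$\ell_t=\sum_{i\in I_t} r_i n_{i,t},\qquad C=\sum_{t\in T}\sum_{i\in I_t}\bigl(c^m_{i,t}n_{i,t}+c^r_{i,t}x_{i,t}\bigr).$$

We put $r=\max_i r_i$ and $\bar c=\max_{i,t}c^m_{i,t}+\max_{i,t}c^r_{i,t}$.

The full MIP also chooses labor hours $w_t\ge \ell_t$. Their total $W_y$ over the periods $T_y$ of year $y$ satisfies

$$\delta^l_t\,W_y/|T_y|\le w_t\le\delta^u_t\,W_y/|T_y|\ \ (t\in T_y),\qquad \Delta^l_yW_y\le W_{y+1}\le\Delta^u_yW_y, \tag{7}$$

and $W_1$ is given. For types that enter the field later, the integer $S_i$ is a decision with unit cost $c^a_i$. The total relevant cost $TRC$ is the sum of $C$, the acquisition costs and the labor costs $\sum_y c^W_yW_y$.

### 3.3 Main results

Throughout, stocks are integers and we are given a fractional plan $(X^*,N^*)$ with workloads $\ell^*_t$ and operating cost $C^*$.

**Assumption A** Every type has lead time $L_i=1$ or has a reserve in the given plan.

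**Theorem 1** *Under Assumption A, there is an integer plan with the same turn-around stocks whose workloads satisfy*

$$\ell_t<\ell^*_t+2r\qquad\text{for all } t\in T. \tag{8}$$

*If $c^r_{i,t}$ is nonincreasing in $t$ for each type with $L_i\ge2$, this plan can be chosen to satisfy also*

$$C\le C^*+|T|\,\bar c. \tag{9}$$

When all lead times are one period, both conditions are void. When all $r_i$ are equal, (8) says that period $t$ has at most $\lceil\sum_i n^*_{i,t}\rceil+1$ overhauls.

For the full MIP we obtain the following bound.

**Corollary 1** *Suppose that all lead times are one period, all years have equal length, $\delta^l_t\le1\le\delta^u_t$ and $\Delta^l_y\le1\le\Delta^u_y$. Take a solution of the LP relaxation with cost $TRC^*$ and stocks $S^*_i$. If the initial workforce is raised by $2r$ hours per period, the MIP has a solution with stocks $\lceil S^*_i\rceil$ and*

$$TRC\le TRC^*+|T|\bigl(\bar c+2r\max_y c^W_y\bigr)+\sum_{i\notin I_1} c^a_i\bigl(\lceil S^*_i\rceil-S^*_i\bigr).$$

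*Proof* Rounding the stocks up only relaxes (4). Apply Theorem 1 and add $2r$ to every $w_t$. The constraints (7) are linear and homogeneous, and a constant workforce satisfies them, so they remain valid. □

The last term vanishes for the partial relaxation of Arts and Flapper (2015), which keeps the stocks integer. In their case study, (8) amounts to less than 400 hours per month for all 56 types together.

The proof of Theorem 1 does not give an efficient algorithm. The next result does, with weaker bounds. Let $K=\max\{1,\max_i m_i/q_i\}$ be the largest number of MIOTs in a life cycle. In the case study, $K\le5$.

**Theorem 2** *Given rational data and a rational fractional plan, integer plans with the same stocks and the following properties can be computed in polynomial time.*

(a) *Let $\beta=\lfloor\log_2|T|\rfloor+1$. Under Assumption A, $\ell_t\le\ell^*_t+(6\beta^2+1)r$ for all $t$. Under the cost condition of Theorem 1, also $C\le C^*+2\beta^2|T|\bar c$.*

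(b) *Let $R=\lceil\log_{4/3}(2K)\rceil$. If every type has a reserve, $\ell_t\le\ell^*_t+(6R+1)r$ for all $t$.*

The two parts are proved in Appendices A and B.

## 4 Rounding with constant overtime

### 4.1 Admissible pairs

For one type, we call $(X,N)$ *admissible* if it satisfies (1)–(3), satisfies (4) in case $L=1$, and obeys

$$N_t-N_{t-1}\le\lceil n^*_t\rceil\qquad(1\le t\le m), \tag{10}$$

$$N_t-N_s\ge\lfloor N^*_t-N^*_s\rfloor\qquad(0\le s<t\le m). \tag{11}$$

The given schedule is admissible. For $L=1$, every admissible pair is a schedule. For $L\ge2$, we restore (4) in Sect. 4.3. An *admissible plan* consists of an admissible pair for each type.

**Lemma 1** *Let $(X,N)$ be admissible and let $1/h$ be a positive integer.*

(a) *For $0\le\theta<1$, applying $z\mapsto h\lfloor z/h+\theta\rfloor$ to all entries gives an admissible pair.*

(b) *Suppose that all entries are multiples of $h$ and that $n_t$ is not an integer. Then there is an admissible pair, again with entries in $h\mathbb Z$, in which $n_t$ is larger by $h$ and all other releases are unchanged. Its cost is larger by at most $h\bar c$.*

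*Proof* (a) Every constraint compares a variable, or a difference of two variables, with an integer. The map is nondecreasing, fixes the integers, and commutes with the addition of integers. It therefore preserves all such constraints.

(b) Add $h$ to $N_s$ for $s\ge t$ and to $X_s$ for $s>t$. Replace $X_t$ by $\max\{X_t,N_t+h\}$, where $N_t$ denotes the old value. By (3), this increases $X_t$ by at most $h$. The increase of $X_s$ is thus nondecreasing in $s$ and lies in $[0,h]$. This gives (1), (2) and the cost bound.

Constraints (3) and (11) clearly remain valid. So does (10), because $n_t+h\le\lceil n_t\rceil\le\lceil n^*_t\rceil$.

Finally, let $L=1$. In every period other than $t$, both sides of (4) change equally. In period $t$, the old $X_t$ satisfies (4), and (5) for the given schedule yields

$$N_t+h\le N_{t-1}+\lceil n^*_t\rceil\le N_{t-1}+S. \qquad\square$$

The last inequality is where the one-period lead time is used: completing a fractional overhaul never requires another spare.

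### 4.2 Balancing all periods simultaneously

We use the theorem of Hobby and Rice (1965): *for integrable real functions $f_1,\dots,f_p$ on a bounded interval, there is a step function $g$ with values $\pm1$ and at most $p$ sign changes such that $\int gf_t=0$ for $t=1,\dots,p$.*

**Lemma 2** *Consider finitely many strings of beads, where each bead has a color in $T$ and a weight in $(0,r]$. One can delete at most one bead of each color, and give the remaining beads signs that alternate along each string, so that the signed sum of the weights of each color has absolute value at most $r$.*

*Proof* Join the strings into one. Number the beads $1,2,\dots$ and let $v_j$ be the weight of bead $j$. There are finitely many choices of deletions and signs, so it suffices to prove the claim for a dense set of weights. We may therefore assume that, for each of the $p$ colors that occur, no signed sum of all weights of that color is zero.

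Let $f_t$ equal $(-1)^jv_j$ on $(j-1,j)$ if bead $j$ has color $t$, and zero elsewhere. Take $g$ from the Hobby–Rice theorem.

If $g$ were constant on each bead of color $t$, then $\int gf_t$ would be a signed sum of the weights of that color, and hence nonzero. So each color has a bead with a sign change in its interior. There are at most $p$ sign changes. Hence each color has exactly one, and there are no others.

Delete the beads that contain a sign change. Give each remaining bead $j$ the sign $(-1)^jg(j-\frac12)$. Between consecutive remaining beads $j<j'$, the function $g$ changes sign exactly $j'-j-1$ times, so these beads receive opposite signs. The signed sum of color $t$ is minus the integral of $gf_t$ over the deleted bead, which has absolute value at most $r$. □

**Lemma 3** *Let $h=2^{-j}$ with $j\ge1$. For every admissible plan with entries in $h\mathbb Z$, there are two admissible plans with entries in $2h\mathbb Z$ such that:*

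(a) *in both, every workload increases by at most $2hr$, and every entry changes by at most $(|T|+1)h$;*

(b) *for each period, the workload increases by at most $hr$ in at least one of them;*

(c) *the operating cost increases by at most $h|T|\bar c$ in at least one of them.*

*Proof* For each type $i$, form a string with one bead for each period $t$ in which $n_{i,t}$ is an odd multiple of $h$, in chronological order. This bead has color $t$ and weight $r_i$. Apply Lemma 2. Let $\sigma_t$ be the signed sum of color $t$. Let $\rho_t$ be the weight of its deleted bead, or zero if there is none.

For each deleted bead, raise the corresponding release by $h$ using Lemma 1(b). Call the result the intermediate plan. Its cost exceeds the original cost by at most $h|T|\bar c$.

In the intermediate plan, $N_{i,t}$ is an odd multiple of $h$ exactly when type $i$ has an odd number of remaining beads up to period $t$. Suppose that we round all entries of $(X_i,N_i)$ up to multiples of $2h$. The releases at the remaining beads then change by $+h,-h,+h,\dots$, and all other releases stay the same. Rounding down gives the opposite changes. Both roundings are admissible, by Lemma 1(a) with step $2h$ and $\theta\in\{\frac12,0\}$.

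In the first plan, round each type in the direction that agrees with its signs. If it has no remaining beads, round it up. In the second plan, round every type the other way.

The workload of period $t$ increases by $h(\rho_t+\sigma_t)$ in the first plan and by $h(\rho_t-\sigma_t)$ in the second. Each entry is affected by at most $|T|$ insertions and one rounding. This proves (a) and (b). The average of the two plans is the intermediate plan, which proves (c). □

### 4.3 Types with longer lead times

The insertions may place too many rotables of one type in the workshop at the same time. We show that superfluous ones can be removed again. A *window* is a set of periods $(s,t]$ with $0\le s<t\le m$. It is *long* if $t-s\ge q-L$.

**Lemma 4** *Let $(X^*,N^*)$ have a reserve. Let $\bar N$ be a nondecreasing integer sequence with $|\bar N_t-N^*_t|<1$ for all $t$. Let $M$ be a set of active periods such that every long window $(s,t]$ disjoint from $M$ satisfies*

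$$\bar N_t-\bar N_s>N^*_t-N^*_s-1. \tag{12}$$

*Then there is a subset $M'\subseteq M$ for which $\hat N_t=\bar N_t+|M'\cap(0,t]|$, together with the least $\hat X$ satisfying* (1)–(3), *is an integer schedule.*

*Proof* Let $M'$ be an inclusion-minimal subset of $M$ that meets every long window meeting $M$. Any $L$ consecutive periods contain at most two elements of $M'$. Indeed, a long window has at least $L$ periods. If it contained the middle one of three such elements, it would contain an outer one, so the middle one would be redundant.

Put $e_t=\hat N_t-N^*_t$. Then

$$e_t>-1,\qquad e_t-e_s>-1\ \text{ for long windows }(s,t],\qquad \hat N_t-\hat N_{t-L}\le S. \tag{13}$$

The second inequality is (12) if the window misses $M$. Otherwise the window contains an added overhaul, and $e_t-e_s>-2+1$. The third follows from $e_t-e_{t-L}<2+2$, condition (6) and integrality.

The least $\hat X$ is given by $\hat X_0=0$ and $\hat X_t=\max\{\hat X_{t-1},\hat N_t,D_t\}$, where $D_t=G_t$ for $t\le q$ and $D_t=\hat X_{t-q}+P$ otherwise. It is integer, and only (4) remains to be checked.

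Tracing the maximum backwards gives $\hat X_t=z+jP$. Here $j$ counts the steps of length $q$, and $z$ is $0$, $G_s$ or $\hat N_s$ for some $1\le s\le t-jq$. The same chain of constraints gives a lower bound on $X^*_t$. There are three cases.

- If $z$ is $0$ or $G_s$, then $\hat X_t\le X^*_t\le N^*_{t-L}+S<\hat N_{t-L}+S+1$.
- If $z=\hat N_s$ and $j=0$, then $\hat X_t\le\hat N_t\le\hat N_{t-L}+S$.
- If $z=\hat N_s$ and $j\ge1$, then $(s,t-L]$ is long, and (13) gives $\hat X_t\le X^*_t+e_s\le N^*_{t-L}+S+e_s<\hat N_{t-L}+S+1$.

In each case, (4) follows by integrality. □

**Lemma 5** *Let $(X^*,N^*)$ have a reserve, and let $(X,N)$ be an integer admissible pair. Then there is an integer schedule $(\hat X,\hat N)$ with $\hat n_t\le n_t$ and $\hat X_t\le X_t$ for all $t$.*

*Proof* Put $e_t=N_t-N^*_t$ and $\mu_t=\max_{0\le s\le t}e_s$. By (11), $\mu_t-1<e_t\le\mu_t$. By (10), $e_t-e_{t-1}<1$. Hence $\lfloor\mu_t\rfloor$ starts at zero and increases by at most one per period. Let $M$ be the set of periods in which it increases. For $t\in M$ we have $e_t>e_{t-1}$, so $n_t>n^*_t\ge0$ and thus $n_t\ge1$.

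Remove one overhaul in each period of $M$. This gives the nondecreasing integer sequence $\bar N_t=N_t-\lfloor\mu_t\rfloor$, with $|\bar N_t-N^*_t|<1$. On windows disjoint from $M$, (12) follows from (11).

Lemma 4 restores some of the removed overhauls, so $\hat n\le n$. In particular $\hat N\le N$. Therefore $X$ satisfies (1)–(3) with $\hat N$, and $\hat X\le X$. □

### 4.4 Proof of Theorem 1

Fix a positive integer $a$, and choose $b$ with $k2^{-b}<2^{-a-|T|}$.

First apply Lemma 1(a) to the given plan with $h=2^{-b}$. The average of the result over $\theta\in[0,1)$ is the given plan, so some $\theta$ does not increase the cost. Each release changes by less than $2^{-b}$.

Next apply Lemma 3 for $j=b,b-1,\dots,1$. If $j=a+t$ for some $t\in T$, continue with the plan that satisfies (b) for period $t$. Otherwise continue with the plan that satisfies (c). The result is an integer admissible plan, and

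$$\ell_t-\ell^*_t\le kr2^{-b}+2r\sum_{j=1}^b2^{-j}-r2^{-a-t}<2r .$$

By Lemma 3(a), each step changes the cost by at most $\Gamma h$, where $\Gamma$ depends only on the instance. The final cost is therefore at most $C^*+|T|\bar c+\Gamma2^{-a}$.

By (10), there are finitely many possible integer release plans $N$, so one of them occurs for arbitrarily large $a$. Complete it with a cheapest admissible integer $X$, which exists because the costs are nonnegative. This admissible plan satisfies (8) and (9).

Types with $L=1$ now have integer schedules. To the other types we apply Lemma 5, which increases neither workloads nor material costs. With $c^r_{m+1}=0$, the replacement cost of a type is $\sum_t(c^r_t-c^r_{t+1})X_t$. If $c^r_t$ is nonincreasing, this cost does not increase either. □

## 5 Tightness of the bounds

We show that neither the overtime nor the cost term in Theorem 1 can be dropped. In this section, all types are active throughout the horizon and have $r_i=1$ and one spare, which is initially ready for use. We set $G_t=0$ for $t<q$.

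The first two constructions use types with $L=1$ and $P=q-1$. For such a type, any $q$-periodic sequence $x=n$ with values in $[0,1]$ and sum $q-1$ per cycle gives a schedule.

In an integer schedule, $n_t\in\{0,1\}$ by (5). We call the type *idle* when $n_t=0$. For $j\ge1$, $s\ge0$ and $s+jq\le|T|$,

$$N_{s+jq-1}-N_s\ge X_{s+jq}-1-X_s\ge j(q-1)-1. \tag{14}$$

So any $jq-1$ consecutive periods before $|T|$ include at most $j$ idle periods.

**Proposition 1** *There is a fractional plan with one-period lead times, unit labor requirements and integer workloads such that every integer plan has $\ell_t\ge\ell^*_t+1$ in some period.*

*Proof* Take $|T|=17$ and three types with $q=4,6,12$. Let $n^*_t=1$ in odd periods and $n^*_t=1-2/q$ in even periods. The workload is 3 in odd periods and 2 in even periods.

Without overtime, some type is idle in each of the eight even periods. Number these periods $1,\dots,8$. By (14), the idle periods of the three types are at least 2, 3 and 6 apart in this numbering. This is a pinwheel covering instance of the kind studied by Kawamura and Soejima (2020).

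The first two types cannot cover four consecutive numbers. The second would have to take both ends, which leaves two adjacent numbers to the first. Hence the third type is idle at some $j\le4$ and again in $\{j+1,\dots,j+4\}$, a contradiction. □

**Proposition 2** *For every $\Delta\ge0$ there is an $\varepsilon>0$ with the following property. For all sufficiently long horizons, there is a fractional plan with one-period lead times such that every integer plan with $\ell_t\le\ell^*_t+\Delta$ for all $t$ has at least $\varepsilon|T|$ more overhauls.*

*Proof* Take $k>2\Delta$ types whose MIOTs are distinct primes $q_i\ge5$. Let $\Pi$ be their product and $Q$ their maximum. Let $n^*_{i,t}=\frac12$ if $t\equiv0$ or $2 \pmod{q_i}$, and $n^*_{i,t}=1$ otherwise.

Consider any $\Pi$ consecutive periods of the integer plan. Some type is idle there both in a period of residue 0 and in one of residue 2. Otherwise, the Chinese remainder theorem gives a period in which every type has $n^*_{i,t}=\frac12$ and $n_{i,t}=1$, and the overtime is $k/2$.

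Fix a type, and let $\zeta_1<\dots<\zeta_u$ be its idle periods up to $T'=|T|-Q$. By (14), $u\le\lfloor|T|/q\rfloor$. Applying (14) again shows that $d_j=\zeta_j-jq$ satisfies $d_{j'}\ge d_j-1$ for $j'>j$.

Now restrict attention to idle periods of residue 0 or 2. Differences between their values of $d$ are congruent to $0$ or $\pm2$, so they cannot equal $-1$. Along this subsequence, $d$ therefore never decreases, and it increases by at least 2 whenever the residue changes. If there are $\gamma$ such changes and $u\ge1$, then $d_u-d_1\ge2\gamma-2$. In all cases we obtain

$$u\le (T'-2\gamma)/q+2 .$$

The types together have at least $\lfloor T'/\Pi\rfloor$ changes. In the fractional plan, $\sum_t(1-n^*_{i,t})\ge|T|/q_i-1$. So the integer plan has at least $2|T|/(\Pi Q)-O(1)$ more overhauls, where the constant depends only on the primes. □

Finally, Assumption A cannot simply be omitted, because of a coincidence argument familiar from periodic maintenance (Wei and Liu 1983). Take distinct primes $L_i>k$, with $q_i=2L_i$ and $P_i=2$. The plan $x^*_{i,t}=n^*_{i,t}=1/L_i$ has workload below 1. For $0\le t\le|T|-2L$, every schedule satisfies

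$$X_t+2\le X_{t+2L}\le X_{t+L}+1\le N_t+2\le X_t+2 .$$

Except near the end of the horizon, an integer schedule thus releases one overhaul exactly every $L_i$ periods. Over a long horizon, all $k$ types release in the same period at some point.

## 6 Conclusion

We have shown that, with one-period lead times, the LP relaxation of the rotable planning problem is accurate to within two overhauls of labor per period once its stocks are rounded up. A planner who withholds $2r$ hours per period when solving the relaxation is therefore certain that an integer plan exists within the resulting workforce. This margin does not grow when types are added or the horizon is extended. The same margin works for longer lead times when the schedules have a reserve.

Three questions remain open. We do not know whether constant overtime can be attained in polynomial time under Assumption A alone. For unequal labor requirements, we have only located the best constant in (8) between 1 and 2. Finally, the last example of Sect. 5 uses lead times that grow with the number of types, so it does not settle the case of bounded lead times without a reserve.

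## Appendix A: Proof of Theorem 2(a)

We replace Lemma 2 by the following statement. *If each string has at most $|T|$ beads, one can delete in polynomial time at most $2\beta^2$ beads of each color and assign signs that alternate along each string, so that each signed sum has absolute value at most $4\beta^2r$.*

We maintain coefficients $\lambda_j\in[-1,1]$, initially zero, with

$$\sum_{j\text{ of color }t}(-1)^j\lambda_jv_j=0\qquad(t\in T). \tag{15}$$

Some beads are declared *cut*, after which their coefficients are frozen. A *run* is a maximal interval of uncut beads in a string, and its beads share one coefficient. The run is *open* if this coefficient is not $\pm1$. Only open runs are ever changed. By moving their coefficients to a vertex of the feasible polytope, we can ensure that there are no more open runs than colors occurring in them.

The algorithm works in phases. Let $A$ be the set of colors in open runs at the start of a phase. A color is *full* once it has received $2\beta$ cuts in this phase. The phase has $\beta$ rounds. In each round, we first move to a vertex. We then go through the open runs and cut each at a median of its beads of non-full color, if it has any.

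Each round at least halves the number of such beads in an open run. At the end of the phase, open runs thus contain only full colors. The phase makes at most $\beta|A|$ cuts, so at most $|A|/2$ colors are full. After $\beta$ phases no run is open, and each color has at most $2\beta^2$ cuts.

Whenever two consecutive runs of a string have opposite coefficients, delete one cut bead between them. Give the other cut beads coefficients $\pm1$, so that along each string the coefficient changes sign exactly at the deleted beads. The signs $(-1)^j\lambda_j$ of the remaining beads then alternate. Each cut bead changes the sum in (15) by at most $2r$. This proves the statement.

With this statement, the construction of Lemma 3 increases each workload by at most $6\beta^2hr$. The cheaper of its two plans increases the cost by at most $2\beta^2h|T|\bar c$.

Now follow Sect. 4.4 with $b=\lceil\log_2k\rceil$, always taking the cheaper plan. The initial rounding adds at most $r$ to each workload, and only polynomially many values of $\theta$ give different results. The constructions in Lemmas 4 and 5 also take polynomial time. Summing over $h=2^{-b},\dots,\frac12$ gives the bounds. □

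## Appendix B: Proof of Theorem 2(b)

### B.1 Splitting the life cycles

For each type, $N^*$ is a convex combination of the at most $m+1$ distinct *threshold sequences* $\lfloor N^*_t+\theta\rfloor$, $0\le\theta<1$. We partition its active periods into intervals called *pieces*. Each piece carries a convex combination of threshold sequences, which defines $\tilde N_t$ on that piece. We set $\tilde N_0=N^*_0$.

A piece is *pure* if it uses one sequence, and *mixed* otherwise. The first period of each piece, except the first piece, is a *break*. Initially each type has one piece and $\tilde N=N^*$. We maintain

$$\sum_{i\in I_t}r_i(\tilde N_{i,t}-\tilde N_{i,t-1})=\ell^*_t\qquad(t\in T). \tag{16}$$

In each of $R$ rounds, we keep the pure pieces fixed and move the weights of the mixed pieces to a vertex of the polytope defined by (16). Any interval $J$ of periods then contains at most $|J|+1$ mixed pieces. Indeed, each such piece allows weight to be shifted in both directions between two of its sequences, and these shifts affect only the equations for $J$ and the following period.

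We then split each mixed piece whose length $z$ exceeds $q-L$. Note that $z\ge2$. Put $u=\lceil z/4\rceil$, and let the candidates for the new break be periods $u+1,\dots,z-u+1$ of the piece. There are $z-2u+1\ge u$ candidates.

If all candidates of a piece lie in an interval $J$, the piece lies in $J$ extended by $|J|$ periods to the left and $|J|-1$ to the right. There are at most $3|J|$ such pieces. Since the candidate sets are intervals, Hall's theorem gives a choice of breaks with at most three in each period. Both parts of a piece inherit its weights and have length at most $3z/4$.

By (6), $m/(q-L)\le2K$. After $R$ rounds, every mixed piece therefore has at most $q-L$ periods, and each period has at most $3R$ breaks.

### B.2 Rounding the remaining pieces

We have $\lfloor N^*_t\rfloor\le\tilde N_t\le\lceil N^*_t\rceil$. The sequence $\tilde N$ can decrease only at a break, and by at most one. Let $E_t$ be the number of breaks of the type up to period $t$. Then $V_t=\tilde N_t+E_t$ is nondecreasing, and the increments of these sequences have workload at most $\ell^*_t+3Rr$.

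We use the rounding theorem of Shmoys and Tardos (1993): *a fractional assignment of jobs to machines can be rounded in polynomial time to an integral assignment within its support, so that each machine load increases by at most the largest processing time.*

The machines are the periods. For each integer $j$ with $V_0<j\le\lceil V_m\rceil$, type $i$ has a job of size $r_i$. The fraction of it assigned to period $t$ is the length of $[j-1,j]\cap[V_{t-1},V_t]$. Any remainder of the last job goes to a dummy machine. At most $m$ jobs of the type are split, and the others can be fixed in advance.

Rounding gives a nondecreasing integer sequence $\hat V$ with $\lfloor V_t\rfloor\le\hat V_t\le\lceil V_t\rceil$. Its increments $\hat v_t$ have total workload at most $\ell^*_t+(3R+1)r$.

Define $\bar N_t=\max_{0\le s\le t}(\hat V_s-E_s)$. This is a nondecreasing integer sequence between $\lfloor N^*_t\rfloor$ and $\lceil N^*_t\rceil$, and its increments satisfy $\bar n_t\le\hat v_t$. Let $M$ consist of the breaks and of the periods with $\bar n_t<\hat v_t$.

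We check (12) for a long window $(s,t]$ disjoint from $M$. For $s=0$, it follows from $\bar N_0=N^*_0$. For $s\ge1$, the periods $s,\dots,t$ lie in one piece, which has more than $q-L$ periods and is thus pure. On this piece $\hat V=V$, so for some $\theta$,

$$\bar N_t-\bar N_s=\hat V_t-\hat V_s=\lfloor N^*_t+\theta\rfloor-\lfloor N^*_s+\theta\rfloor>N^*_t-N^*_s-1 .$$

Lemma 4 now gives an integer schedule. It releases at most $\hat v_t+1$ overhauls at a break and at most $\hat v_t$ in any other period. The workload of period $t$ is therefore at most $\ell^*_t+(6R+1)r$. □
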